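# The Doubly Logarithmic Cost of Client Sampling under Average Second-Order Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity between clients reduces the communication needed in federated optimization. With full participation, the Acc-S-DANE method of Jiang, Rodomanov and Stich minimizes an average of $n$ convex functions in $O(\sqrt{\delta D^2/\varepsilon})$ rounds, where $\delta$ is the *average* second-order dissimilarity and $D$ is the distance to a solution. When only $s$ clients are sampled per round, its guarantee replaces $\delta$ by a worst case over all cohorts, which can be $\sqrt{n/s}$ times larger. We determine how much of this loss is necessary. For gradient variance $\zeta^2$, small $\varepsilon$ and $n\ge\zeta^2D^2/\varepsilon^2$, the optimal number of rounds is
$$
\Theta\Bigl(\sqrt{\frac{\delta D^2}{\varepsilon}}+\frac{\zeta^2D^2}{s\varepsilon^2}+\log\bigl(2+\log_{4s}n\bigr)\Bigr).
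$$
The upper bound is attained by a stateless method that ends with a few steps of doubly exponentially growing regularization. The lower bound holds for all randomized algorithms with local gradient and proximal oracles, even with adaptive client selection and unrestricted messages. Thus the polynomial dependence on $n$ can be reduced to an additive doubly logarithmic term, and no further. A guarantee independent of $n$ is possible exactly when $s=n^{\Omega(1)}$.

## 1 Introduction

In federated learning, a server trains one model on data held by many clients, and the main cost is the number of communication rounds. When the clients' functions have similar curvature, local computation can replace much of this communication. This idea underlies DANE [2] and its successors [3, 4].

Jiang, Rodomanov and Stich [1] introduced the stabilized methods S-DANE and Acc-S-DANE. Under full participation, their rates depend only on the average second-order dissimilarity $\delta$. Earlier accelerated rates depended on the largest dissimilarity of a single client.

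In cross-device applications, however, $n$ is huge and each round reaches only a cohort of $s\ll n$ clients. For this setting, [1] proves that Acc-S-DANE needs
$$
O\Bigl(\sqrt{\frac{(\delta_s+\Delta_s)D^2}{\varepsilon}}+\frac{\sigma^2D^2}{\varepsilon^2}\Bigr)\text{ rounds},\qquad \sigma^2:=\frac{n-s}{n-1}\,\frac{\zeta^2}{s}. \tag{1}
$$
Here $\delta_s$ and $\Delta_s$ bound the internal and external dissimilarity of *every* cohort. Their sum can be of order $\sqrt{n/s}\,\delta$, so sampling may cost a factor $(n/s)^{1/4}$. Since cohorts are drawn uniformly, one might expect (1) to hold with $\delta$ in place of $\delta_s+\Delta_s$. We show that no algorithm has this guarantee, and we identify the missing term.

**Contributions.**

- We prove that $\Omega(\log\log_{4s}n)$ rounds are necessary even to reach accuracy $\delta D^2$, and even when all clients share a minimizer (Theorem 6).
- We give a method, P-DANE, that satisfies (1) with $\delta$ in place of $\delta_s+\Delta_s$ after $O(\log(2+\log_{4s}n))$ extra rounds (Theorem 2). This determines the minimax complexity up to absolute constants (Corollary 8).
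- We show that changing the algorithm is necessary. On an explicit example with $\delta,\zeta,D=O(1)$, Acc-S-DANE needs $\Omega(n^{1/8}/s)$ rounds to reach constant accuracy, for every choice of its regularization parameter (Proposition 1).
- We extend the upper bound to strongly convex problems. Only the average function must be strongly convex, and the variance term has no logarithmic factor (Corollary 4).

| Method | Rounds, in addition to $\zeta^2D^2/(s\varepsilon^2)$ | Worst case given $\delta$ |
|---|---|---|
| Accelerated minibatch SGD [11] | $\sqrt{LD^2/\varepsilon}$ | unbounded |
| S-DANE [1] | $(\delta_s+\Delta_s)D^2/\varepsilon$ | $(n/s)^{1/2}\,\delta D^2/\varepsilon$ |
| Acc-S-DANE [1] | $\sqrt{(\delta_s+\Delta_s)D^2/\varepsilon}$ | $(n/s)^{1/4}\sqrt{\delta D^2/\varepsilon}$ |
| P-DANE (**this work**) | $\sqrt{\delta D^2/\varepsilon}+\log(2+\log_{4s}n)$ | the same |
| Lower bound (**this work**) | $\sqrt{\delta D^2/\varepsilon}+\log(2+\log_{4s}n)$ | the same |

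*Table 1: Convex problems with $s$ clients per round, up to absolute constants. $L$ is the smoothness constant. The lower bound holds in the range of Corollary 8.*

**Related Work.** Arjevani and Shamir [5] proved lower bounds under similarity with full participation. The methods of [6, 7] combine average similarity with client sampling, but periodically contact all clients. Wang [8] studies average similarity with at most $s$ clients per round and proves lower bounds for zero-respecting methods. That work has no variance assumption, so all its complexities are at least of order $n/s$. Mime [9] and SPAM [10] avoid full passes, but assume similarity for each individual client. To our knowledge, (1) is the best earlier similarity-based bound in our setting.

Our method builds on several known ideas. FedDANE [12] and Wang [8] use separate cohorts for the gradient and for the local solves, and [8] analyzes the cohort average through its population mean for quadratics. The stabilized accelerated update follows [1, 13, 14]. The Moreau envelope serves as a potential in [15]. Geometrically growing regularization appears in [16, 17, 18]. It is also known that stochastic proximal methods and sample average approximation admit *distance* guarantees without smoothness [19, 20].

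In the lower bound, we hide directions by a random rotation and flat regions, following Woodworth and Srebro [22]. Losses that ignore a coordinate appear in the counterexample of Shalev-Shwartz et al. [21]. The new ingredient is a hard instance indexed by sets of clients. Lower bounds of the form $\sqrt{\delta D^2/\varepsilon}$ and $\zeta^2D^2/(s\varepsilon^2)$ are classical [5, 22, 23]. We reprove them only to place them in the same problem class.

## 2 Problem Setup and Background

We study
$$
\min_{x\in\mathbb R^d}\Bigl\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Bigr\},
$$
where $n\ge2$ and every $f_i$ is convex and differentiable. The starting point is $x^0=0$. We assume that $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$, and write $f^\star=f(x^\star)$.

**Notation.** Let $h_i=f-f_i$ and $f_S=\frac1{|S|}\sum_{i\in S}f_i$. We write $\operatorname{avg}a_i=\frac1n\sum_{i=1}^n a_i$ and $\operatorname{rms}(a_i)=(\operatorname{avg}\|a_i\|^2)^{1/2}$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

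**Definition 1** ([1, 6, 9]). The functions have *$\delta$-SOD* and *$\zeta$-BGV* if, respectively, for all $x,y$,
$$
\operatorname{rms}\bigl(\nabla h_i(x)-\nabla h_i(y)\bigr)\le\delta\|x-y\|,\qquad \operatorname{rms}\bigl(\nabla h_i(x)\bigr)\le\zeta .
$$
For $\delta,\zeta,D>0$ and $\nu\in[1,n]$, the class $\mathcal F(\delta,\zeta,D,\nu)$ consists of the problems with these two properties in which every $\nabla h_i$ is $\sqrt\nu\,\delta$-Lipschitz.

For $\nu=n$, the last condition follows from $\delta$-SOD. This is the main case. Smaller values of $\nu$ measure the benefit of an additional worst-case bound.

**Definition 2.** An *$R$-round algorithm with budget $K$* proceeds as follows. In each round, the server selects at most $s$ clients. Each selected client $i$ receives all information from earlier rounds and makes up to $K$ adaptive calls to the oracle
$$
(x,\lambda)\mapsto\Bigl(f_i(x),\ \nabla f_i(x),\ \arg\min_u\bigl\{f_i(u)+\tfrac\lambda2\|u-x\|^2\bigr\}\Bigr),\qquad\lambda>0 .
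$$
All queries and answers are published at the end of the round. The selections, the queries and the output $\hat x$ are arbitrary measurable functions of the available information and a shared random seed.

This model allows uniform sampling, client memory and exact local solves. One iteration of S-DANE or Acc-S-DANE takes two such rounds.

### 2.1 Acc-S-DANE with Client Sampling

For convex problems and exact local solves, Acc-S-DANE starts from $v^0=x^0$ and $A_0=0$. At iteration $r$, it defines $a_{r+1}>0$ by $\lambda a_{r+1}^2=A_r+a_{r+1}=:A_{r+1}$, draws a uniform cohort $S_r$ of size $s$, and sets
$$
\begin{aligned}
y^r&=(A_rx^r+a_{r+1}v^r)/A_{r+1},\\
x_{i,r+1}&=\arg\min_x\bigl\{f_i(x)+\langle\nabla f_{S_r}(y^r)-\nabla f_i(y^r),x\rangle+\tfrac\lambda2\|x-y^r\|^2\bigr\},\\
x^{r+1}&=\tfrac1s\textstyle\sum_{i\in S_r}x_{i,r+1},\qquad v^{r+1}=v^r-\tfrac{a_{r+1}}s\sum_{i\in S_r}\nabla f_i(x_{i,r+1}).
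\end{aligned}
$$
In (1), $\delta_s$ is the largest SOD constant of a subfamily $\{f_i\}_{i\in S}$ with $|S|=s$. Similarly, $\Delta_s$ is the largest Lipschitz constant of $\nabla f-\nabla f_S$.

**Proposition 1.** *Let $sR\le n^{1/8}/20$. For $(t,w)\in\mathbb R\times\mathbb R^n$, define*
$$
f_i(t,w)=4(t-1)^2+\sqrt n\Bigl(\sqrt{1+\textstyle\sum_{j\ne i}w_j^2}-1\Bigr)-w_i .
$$
*This problem belongs to $\mathcal F(C,C,2,n)$ and has $\delta_s+\Delta_s\ge\frac12\sqrt{n/s}$. For every $\lambda>0$, the method above satisfies $\mathbb E f(x^R)-f^\star\ge1$.*

The difficulty is that each client's function is flat in a direction where $f$ is sharply curved. A small sampling error in that direction causes a large error in $f$.

## 3 Polished DANE

We first measure progress by the Moreau envelope
$$
M_\lambda(x):=\min_u\bigl\{f(u)+2\lambda\|u-x\|^2\bigr\},
$$
which is insensitive to small displacements. Average similarity suffices to minimize $M_\lambda$ at the accelerated rate. We then increase $\lambda$ until a guarantee for $M_\lambda$ yields one for $f$.

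Both phases use the following two-round step. Its tolerance $\kappa\ge\delta$ stays fixed throughout the run.

**Algorithm 1:** $\mathrm{Step}(y,\lambda)$

1. Draw a uniform cohort $S'$ of size $s$ and compute $g=\nabla f_{S'}(y)$.
2. Draw an independent uniform cohort $S$ of size $s$. Each $i\in S$ forms
$$
\tilde f_i(x)=f_i(x)+\langle g-\nabla f_i(y),x\rangle,\qquad F_i(x)=\tilde f_i(x)+\tfrac\lambda2\|x-y\|^2,
$$
and uses any deterministic solver to find $x_i$ with $\|\nabla F_i(x_i)\|\le\kappa\|x_i-y\|$.
3. Return $x^+=\frac1s\sum_{i\in S}x_i$ and $G=\frac1s\sum_{i\in S}\nabla\tilde f_i(x_i)$.

**Algorithm 2:** P-DANE

1. **Input:** $\lambda\ge24\delta$ and $R_0\ge1$. Set $\kappa=\lambda/24$, $v^0=x^0$ and $J=\lceil\log_3(1+\log_{4s}\nu)\rceil$.
2. *Acceleration.* For $r=0,\dots,R_0-1$, set
$$
y^r=\tfrac r{r+2}x^r+\tfrac2{r+2}v^r,\qquad(x^{r+1},G^r)=\mathrm{Step}(y^r,\lambda),\qquad v^{r+1}=v^r-\tfrac{r+1}{8\lambda}G^r .
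$$
3. *Polishing.* Set $p^0=x^{R_0}$. For $k=0,\dots,J$, let $p^{k+1}$ be the point returned by $\mathrm{Step}(p^k,\lambda_k)$, where $\lambda_k=\lambda\,(4s)^{(3^k-1)/2}$.
4. **Output:** $\hat x=p^{J+1}$.

**Theorem 2.** *On every problem in $\mathcal F(\delta,\zeta,D,\nu)$, Algorithm 2 uses $2(R_0+J+1)$ rounds and satisfies*
$$
\mathbb Ef(\hat x)-f^\star\le\frac{8\lambda D^2}{R_0^2}+\frac{(R_0+2)\sigma^2}{\lambda}.
$$
*For $\lambda=24\delta+\sigma R_0^{3/2}/D$, the right-hand side is at most $192\,\delta D^2/R_0^2+11\,\sigma D/\sqrt{R_0}$. Hence the number of rounds needed for accuracy $\varepsilon$ is*
$$
O\Bigl(\sqrt{\frac{\delta D^2}{\varepsilon}}+\frac{\sigma^2D^2}{\varepsilon^2}+\log\bigl(2+\log_{4s}\nu\bigr)\Bigr).
$$

For example, with $\nu=n=10^9$ and $s=100$, polishing takes six rounds. The factor $(n/s)^{1/4}$ that it removes from the bound is about 56.

**Remark 3.** Theorem 2 recovers the rate (1). By the variance decomposition, every cohort satisfies
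$$
\frac1s\sum_{i\in S}\|\nabla h_i(x)-\nabla h_i(y)\|^2\le(\delta_s^2+\Delta_s^2)\|x-y\|^2 .
$$
We may therefore take $\delta=\delta_s+\Delta_s$ and $\nu=s$, which gives $J\le1$.

**Corollary 4.** *Suppose in addition that $f$ is $\mu$-strongly convex and $0<\varepsilon\le\mu D^2$. If the acceleration phase is restarted, the number of rounds needed for accuracy $\varepsilon$ is*
$$
O\Bigl(\sqrt{\frac{\delta+\mu}{\mu}}\log\Bigl(1+\frac{\mu D^2}{\varepsilon}\Bigr)+\frac{\sigma^2}{\mu\varepsilon}+\log\bigl(2+\log_{4s}\nu\bigr)\Bigr).
$$

**Remark 5.** If every $f_i$ is $L$-smooth, then $O(1+\sqrt{L/\delta})$ local gradients per round suffice, as in [1]. For a step with $\lambda\le4L$, the function $F_i$ is $5L$-smooth and the gradient-norm argument of [1, Appendix C.2] applies. For $\lambda>4L$, iterate the $\frac14$-contraction $x\mapsto y-\nabla\tilde f_i(x)/\lambda$ from $y$. After $t+1$ iterations, $\|\nabla F_i(x)\|\le4^{-t}L\|g\|/\lambda$ and $\|x-y\|\ge\frac23\|g\|/\lambda$. So $O(\log(2+L/\delta))$ iterations are enough.

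## 4 Lower Complexity Bounds

Our main result shows that the extra rounds of Algorithm 2 cannot be avoided.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $s,R,K$ be positive integers, let $\delta,D>0$ and $H\ge1$, and suppose that*
$$
n\ge\nu\ge(CH^2sR)^{3^{R+1}} .
$$
*Then, in every sufficiently large dimension, for every $R$-round algorithm with budget $K$, some problem in $\mathcal F(\delta,\delta D,D,\nu)$ satisfies*
$$
\mathbb Ef(\hat x)-f^\star\ge H\delta D^2 .
$$
*In this problem, all $f_i$ are smooth and have a common minimizer, and $f(x^0)-f^\star\le96H\delta D^2$.*

The hard instance has one coordinate for each set $T$ of at most $R$ clients. The curvature along this coordinate grows doubly exponentially with $|T|$. A client $i\notin T$ sees coordinate $T$ with a slight tilt towards coordinate $T\cup\{i\}$. It has no separate penalty for the latter coordinate, although almost every other client does.

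Correcting an error at $T$ with the help of client $i$ therefore leaves a smaller error at $T\cup\{i\}$, where the curvature is much higher. Each round moves the error up by one level without appreciably lowering its cost.

**Remark 7.** Strong convexity does not remove the obstruction. Add $\frac\delta2\|x\|^2$ to every function of the hard instance. One call to the new oracle can be simulated by two calls to the old one. The new minimizer has norm at most $D$ and value at most $\delta D^2/2$. The expected error thus remains at least $(H-\frac12)\delta D^2$, although every client is now $\delta$-strongly convex.

Let $R^\star$ be the least $R$ with the following property: for some finite $K$ and in every dimension, an $R$-round algorithm with budget $K$ has expected error at most $\varepsilon$ on all of $\mathcal F(\delta,\zeta,D,\nu)$.

**Corollary 8.** *Let $0<\varepsilon\le c\min\{\delta D^2,\zeta^2/\delta\}$ and $n\ge\zeta^2D^2/\varepsilon^2$. For every $s\in[n]$ and $\nu\in[1,n]$,*
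$$
R^\star=\Theta\Bigl(\sqrt{\frac{\delta D^2}{\varepsilon}}+\frac{\zeta^2D^2}{s\varepsilon^2}+\log\bigl(2+\log_{4s}\nu\bigr)\Bigr).
$$

In particular, fix $\delta,\zeta,D,\varepsilon$ and let $\nu=n\to\infty$. Then $R^\star$ stays bounded if and only if $s=n^{\Omega(1)}$. If $s=n^{o(1)}$, Theorems 2 and 6 place $R^\star$ between $1-o(1)$ and $2+o(1)$ times $\log_3\log_{4s}n$.

## 5 Conclusion

The worst-cohort constants in the guarantee of Acc-S-DANE can be replaced by the average dissimilarity, at an additive cost of $\Theta(\log(2+\log_{4s}n))$ rounds. Our lower bound uses a very high dimension, so better rates may be possible in low dimension. The matching bounds also concern populations with $n\ge\zeta^2D^2/\varepsilon^2$. For smaller populations, variance reduction becomes relevant [6, 7, 8]. The leading constant of the doubly logarithmic term remains open.

# Appendix

## A Technical Preliminaries

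**Sampling.** The mean of $s$ vectors drawn uniformly without replacement from $a_1,\dots,a_n$ is unbiased. Its variance is $\frac{n-s}{s(n-1)}$ times the population variance [1, Appendix B], and this factor is at most $1/s$. By convexity, its expected squared norm is at most $\operatorname{avg}\|a_i\|^2$.

**Checking Definition 1.** Suppose $f_i=f_0+\theta_i$, where $f_0$ does not depend on $i$ and each $\theta_i$ is $C^2$. Then $\zeta$-BGV and $\delta$-SOD follow from
$$
\operatorname{rms}(\nabla\theta_i(x))\le\zeta,\qquad\operatorname{rms}(\nabla^2\theta_i(x)v)\le\delta\|v\|\qquad\text{for all }x,v. \tag{A.1}
$$
Indeed, centering does not increase a second moment. For SOD, also integrate along a segment and apply Minkowski's inequality. We bound Hessians using the matrix identity
$$
B^\top Y'B-Y=B^\top Y'(B-I)+B^\top(Y'-Y)+(B-I)^\top Y. \tag{A.2}
$$

**Scaling.** Replacing $f_i$ by $\beta D^2f_i(\cdot/D)$ multiplies second-order constants by $\beta$, the BGV constant by $\beta D$, distances by $D$, and errors by $\beta D^2$. The two oracles simulate each other.

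## B Proofs for P-DANE (Algorithm 2)

### B.1 One-Step Recurrence

**Lemma 9.** *Let $\kappa\ge\delta$ and $\lambda\ge24\kappa$. Fix $x,y\in\mathbb R^d$ and let $(x^+,G)=\mathrm{Step}(y,\lambda)$.*

*(a) If $0<\lambda'\le s\lambda^3/(144\kappa^2)$, then*
$$
\mathbb E\Bigl[M_{\lambda'}(x^+)+\langle G,x-y\rangle+\frac{\|G\|^2}{8\lambda}\Bigr]\le M_\lambda(x)+\frac{\sigma^2}\lambda .
$$

*(b) If $\lambda\ge\sqrt\nu\,\delta$, then $\mathbb Ef(x^+)\le M_\lambda(y)+\sigma^2/\lambda$.*

*Proof.* Let $\xi=g-\nabla f(y)$, so that $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. Given $g$, define $x_i$ for *every* $i\in[n]$ as the point that client $i$ would return. Put
$$
G_i=\nabla\tilde f_i(x_i),\quad\bar G=\operatorname{avg}G_i,\quad m=\operatorname{avg}x_i,\quad V=\operatorname{avg}\|x_i-m\|^2,\quad Q=\operatorname{avg}\|x_i-y\|^2 .
$$
Then $Q=V+\|m-y\|^2$. Since $S$ is independent of $g$, we have $\mathbb E[G\mid g]=\bar G$.

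The function $\tilde f:=\operatorname{avg}\tilde f_i=f+\langle\xi,\cdot\rangle$ satisfies
$$
\tilde f-\tilde f_i=h_i-\langle\nabla h_i(y),\cdot\rangle. \tag{B.1}
$$
The vectors $x_i-m$ sum to zero, so (B.1) and $\delta$-SOD give
$$
\bigl|\operatorname{avg}\langle\nabla\tilde f_i(m),x_i-m\rangle\bigr|=\bigl|\operatorname{avg}\langle\nabla h_i(m)-\nabla h_i(y),x_i-m\rangle\bigr|\le\kappa\sqrt{QV}. \tag{B.2}
$$
By strong convexity of $F_i$, the stopping rule and (B.2),
$$
\lambda V\le\operatorname{avg}\langle\nabla F_i(x_i)-\nabla F_i(m),x_i-m\rangle\le2\kappa\sqrt{QV}.
$$
Consequently,
$$
\mathbb E\bigl[\|x^+-m\|^2\mid g\bigr]\le\frac Vs\le\frac{4\kappa^2Q}{s\lambda^2}. \tag{B.3}
$$
Since $G_i=\lambda(y-x_i)+\nabla F_i(x_i)$, the stopping rule also gives
$$
\operatorname{avg}\langle G_i,y-x_i\rangle\ge\tfrac{23}{24}\lambda Q,\qquad\frac{\operatorname{avg}\|G_i\|^2}{8\lambda}\le\frac{(\lambda+\kappa)^2Q}{8\lambda}\le\frac{\lambda Q}6. \tag{B.4}
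$$

Let $u$ attain the minimum in $M_\lambda(x)$. This point is deterministic. Define $Z=\operatorname{avg}\tilde f_i(x_i)-\langle\xi,m\rangle$. Averaging the inequalities $\tilde f_i(u)\ge\tilde f_i(x_i)+\langle G_i,u-x_i\rangle$ and using (B.4), we obtain
$$
f(u)\ge Z+\langle\bar G-\xi,u-y\rangle+\langle\xi,m-y\rangle+\tfrac{23}{24}\lambda Q .
$$
Add $2\lambda\|u-x\|^2$ to both sides and use
$$
\langle\bar G,u-x\rangle+2\lambda\|u-x\|^2\ge-\frac{\|\bar G\|^2}{8\lambda}\ge-\frac{\lambda Q}6,\qquad\langle\xi,m-y\rangle\ge-\frac{\lambda Q}4-\frac{\|\xi\|^2}\lambda .
$$
Taking expectations yields
$$
M_\lambda(x)+\frac{\sigma^2}\lambda\ge\mathbb E\Bigl[Z+\langle G,x-y\rangle+\tfrac{13}{24}\lambda Q\Bigr]. \tag{B.5}
$$

For (a), convexity of $\tilde f_i$ and (B.2) imply $f(m)\le Z+\lambda Q/24$. Moreover, $M_{\lambda'}(x^+)\le f(m)+2\lambda'\|x^+-m\|^2$. By (B.3) and (B.4),
$$
\mathbb E\Bigl[M_{\lambda'}(x^+)+\frac{\|G\|^2}{8\lambda}\Bigm|g\Bigr]\le Z+\Bigl(\frac1{24}+\frac1{18}+\frac16\Bigr)\lambda Q .
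$$
The coefficient is below $13/24$, so (B.5) proves (a).

For (b), the functions in (B.1) have zero gradient at $y$ and are $\sqrt\nu\,\delta$-smooth. Their values at $y$ average to zero. Hence $\operatorname{avg}f(x_i)\le Z+\frac12\sqrt\nu\,\delta Q\le Z+\frac12\lambda Q$. By convexity, $\mathbb E[f(x^+)\mid g]\le\operatorname{avg}f(x_i)$. Now apply (B.5) with $x=y$. ∎

### B.2 Convex Case (Proof of Theorem 2)

Put $a_r=r/(8\lambda)$ and $A_r=r(r+1)/(16\lambda)$. Then
$$
A_{r+1}=A_r+a_{r+1},\qquad A_{r+1}y^r=A_rx^r+a_{r+1}v^r,\qquad\frac{a_{r+1}^2}2\le\frac{A_{r+1}}{8\lambda}.
$$
Let $\mathbb E_r$ denote expectation given the history before step $r$. Apply Lemma 9(a) with $\lambda'=\lambda$, once at $x=x^r$ with weight $A_r$ and once at $x=x^\star$ with weight $a_{r+1}$. Since $M_\lambda(x^\star)=f^\star$, we get
$$
\mathbb E_r\Bigl[A_{r+1}\bigl(M_\lambda(x^{r+1})-f^\star\bigr)+a_{r+1}\langle G^r,x^\star-v^r\rangle+\frac{a_{r+1}^2}2\|G^r\|^2\Bigr]\le A_r\bigl(M_\lambda(x^r)-f^\star\bigr)+\frac{A_{r+1}\sigma^2}\lambda .
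$$
The two terms containing $G^r$ sum to $\frac12\|v^{r+1}-x^\star\|^2-\frac12\|v^r-x^\star\|^2$. Summing over $r$ and dividing by $A_{R_0}$ gives
$$
\mathbb EM_\lambda(x^{R_0})-f^\star\le\frac{8\lambda\|x^0-x^\star\|^2}{R_0^2}+\frac{R_0\sigma^2}\lambda. \tag{B.6}
$$

The polishing parameters satisfy $\lambda_{k+1}=s\lambda_k^3/(144\kappa^2)$ and $\lambda_J\ge\sqrt\nu\,\lambda\ge\sqrt\nu\,\delta$. Lemma 9 with $x=y=p^k$ therefore gives
$$
\mathbb EM_{\lambda_{k+1}}(p^{k+1})\le\mathbb EM_{\lambda_k}(p^k)+\frac{\sigma^2}{\lambda_k}\quad(k<J),\qquad\mathbb Ef(p^{J+1})\le\mathbb EM_{\lambda_J}(p^J)+\frac{\sigma^2}{\lambda_J}.
$$
As $\lambda_k\ge4^k\lambda$, polishing adds at most $2\sigma^2/\lambda$ to (B.6). This proves the first claim. The others follow by substitution. ∎

### B.3 Strongly Convex Case (Proof of Corollary 4)

Replace $\delta$ by $\delta+\mu$, so that $\lambda\ge\mu$. Then
$$
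M_\lambda(x)-f^\star\ge\min_u\frac\mu2\bigl(\|u-x^\star\|^2+\|u-x\|^2\bigr)=\frac\mu4\|x-x^\star\|^2 .
$$
Suppose stage $j$ starts at expected squared distance at most $D_j^2=2^{-j}D^2$ from $x^\star$. Run the acceleration phase with $\lambda$ tuned as in Theorem 2 for $D_j$. With
$$
R_0=O\Bigl(\sqrt{\frac{\delta+\mu}\mu}+\frac{\sigma^2}{\mu^2D_j^2}\Bigr),
$$
the bound of that theorem is at most $\mu D_j^2/8$. By (B.6), the next stage starts at expected squared distance at most $D_j^2/2$.

Stop after the first stage with $\mu D_j^2\le8\varepsilon$, and polish its output. The argument of Section B.2 bounds the final expected error by $\mu D_j^2/8\le\varepsilon$. At this stage $\mu D_j^2\ge\varepsilon$, so summing the stage lengths gives the claim. ∎

## C Proofs for the Lower Bounds

### C.1 Hiding Directions

Let $\Gamma$ be the even function with $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(t)=\min\{(|t|-1)_+,1\}$. We use three auxiliary functions.

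- The function $\phi_\tau(t)=\tau^2\Gamma(t/\tau)$ vanishes on $[-\tau,\tau]$ and satisfies $\phi_\tau(t)\ge\frac12(|t|-2\tau)_+^2$. Its second derivative lies in $[0,1]$ and is $1/\tau$-Lipschitz.
- The function $\psi(x)=6\Gamma(\|x\|)$ is convex, $C^2$ and $6$-smooth, and vanishes on the unit ball. For $\|x\|\ge2$, we have $\psi(x)\ge1$ and $\nabla^2\psi(x)\succeq I$. This follows from $\Gamma(2)=\frac16$ and $\Gamma'(t)=t-\frac32$ for $t\ge2$.
- The function $\chi:\mathbb R^d\to[0,1]$ is a smooth radial cutoff. It equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Its gradient and Hessian are bounded independently of $d$.

A *link system* consists of the following data:

- a finite-dimensional Euclidean space $\mathcal E$ and a unit vector $e\in\mathcal E$;
- numbers $\tau>0$ and $\ell\ge1$;
- an even $C^2$ function $\phi$ that vanishes on $[-\tau,\tau]$ and satisfies $0\le\phi''\le1$;
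- for each client, a finite set $\mathcal W_i\subset\mathcal E$ of *links*. Each link $w$ has $\|w\|^2\le2$, a level in $\{0,1,\dots\}$ and a weight $L_w\in(0,\ell]$.

We require three orthogonality properties.

- **(L1)** The links of one client are pairwise orthogonal.
- **(L2)** Any two links whose levels differ by at least two are orthogonal.
- **(L3)** Links of positive level are orthogonal to $e$.

For a linear isometry $U:\mathcal E\to\mathbb R^d$, define
$$
q_i(u)=\sum_{w\in\mathcal W_i}L_w\,\phi(\langle w,u\rangle),\qquad f_i(x)=\chi(x)\,q_i(U^\top x-e)+C_0\ell\,\psi(x). \tag{C.1}
$$

**Lemma 10.** *For a suitable $C_0\ge1$, each $f_i$ in (C.1) is convex, nonnegative and $C_2\ell$-smooth. Moreover, $f_i(Ue)=0$, and $f_i(x)\ge\ell$ whenever $\|x\|\ge2$.*

*Proof.* By (L1), $0\preceq\nabla^2q_i\preceq2\ell I$. Both $q_i$ and its gradient vanish at zero. For $\|u\|\le4$, it follows that $q_i(u)\le16\ell$ and $\|\nabla q_i(u)\|\le8\ell$.

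The terms of $\nabla^2f_i$ that contain a derivative of $\chi$ therefore have norm $O(\ell)$. They vanish unless $2\le\|x\|\le3$, and there $C_0\ell\nabla^2\psi$ dominates them for large enough $C_0$. The remaining terms are positive semidefinite and have norm $O(\ell)$. The other claims follow directly from (C.1). ∎

**Lemma 11.** *Fix a link system, integers $s,R,K$ and $\gamma>0$. For each $S\subseteq[n]$ with $|S|\le sR$, let $z_S\in\mathcal E$ be orthogonal to all links of level at most $R-1$ owned by clients in $S$. Let $d$ be sufficiently large and let $U$ be a uniformly random isometry. Then every $R$-round algorithm with budget $K$, run on (C.1), satisfies with probability at least $1/2$*
$$
\|\hat x\|>2\qquad\text{or}\qquad|\langle Uz_S,\hat x\rangle|\le\gamma,
$$
*where $S$ is the set of all clients it selected.*

*Proof.* We use the following fact. Let $W\subseteq\mathcal E$ be a fixed subspace, let $w\perp W$, and let $p$ be a function of $U|_W$ with $\|p\|\le3$. Given $U|_W$, the vector $Uw$ is uniform on a sphere in $(UW)^\perp$. Chebyshev's inequality gives
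$$
\Pr\bigl[|\langle Uw,p\rangle|>t\bigr]\le\frac{9\|w\|^2}{t^2(d-\dim\mathcal E)}. \tag{C.2}
$$

Fix the algorithm's seed. Let $f_i^r$ be the function (C.1) with all links of level at least $r$ removed. It is convex by Lemma 10, and it depends on $U$ only through the images of the retained links. In the *truncated run*, the calls of client $i$ in round $r=1,\dots,R$ are answered using $f_i^r$.

Consider a call of client $i$ in round $r$ of this run. Let $p$ be either the query point or the returned proximal point. Replace $p$ by zero if the call is not made or if $\|p\|>3$. Then $p$ is a function of $U|_W$, where $W$ is spanned by all links of level at most $r-2$ and by client $i$'s links of level at most $r-1$.

By (L1) and (L2), every link removed from $f_i^r$ is orthogonal to $W$. The number of choices of client, round, call and link does not depend on $d$. So by (C.2), with probability tending to one as $d\to\infty$, all the corresponding inner products $\langle Uw,p\rangle$ lie in $[-\tau,\tau]$.

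On this event, $f_i=f_i^r$ at every query point and every returned proximal point. For points of norm at most $3$, this follows from (L3) and the flat region of $\phi$. For the other points, it follows from $\chi=0$. Since $f_i-f_i^r$ is nonnegative and differentiable, the gradients also agree at these points. Thus every truncated answer is the true answer, including the proximal point, which is characterized by its first-order condition. By induction over the calls, the two runs coincide.

Finally, fix $S$. Let $p_S$ be the output of the truncated run if that run selects exactly the set $S$ and its output has norm at most $2$. Otherwise let $p_S=0$. We can compute $p_S$ from the images of the links of level at most $R-1$ owned by $S$: simulate the run, and return zero as soon as it selects a client outside $S$. Apply (C.2) to $z_S$ and $p_S$, and take a union bound over $S$. All the bounds are uniform over algorithms and seeds. ∎

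### C.2 The Doubly Logarithmic Term (Proof of Theorem 6)

**Construction.** Let $N=sR$, and let $L_0\ge1$ be a number chosen below. Define
$$
L_{k+1}=NL_k^3,\qquad\ell=L_R,\qquad\tau=\frac1{24\ell},\qquad\phi=\phi_\tau,\qquad\eta=\sqrt{R/n}.
$$
For now, assume that
$$
504\,\ell^2\eta\le1. \tag{C.3}
$$
Let $\mathcal E$ have the orthonormal basis $\{e_T:T\subseteq[n],\ |T|\le R\}$, and let $e=e_\emptyset$. For every such $T$ with $i\notin T$, client $i$ owns the link
$$
w_{T,i}=\begin{cases}e_T-e_{T\cup\{i\}}/L_{|T|},&|T|<R,\\ e_T,&|T|=R.\end{cases}
$$
This link has level $|T|$ and weight $L_{|T|}$. The links of one client have disjoint supports, and a link of level $k$ involves only sets of size $k$ or $k+1$. Hence (L1)–(L3) hold.

**Similarity.** Let $\Lambda=\operatorname{diag}(L_{|T|})$ and $\Psi(y)=\sum_TL_{|T|}\phi(y_T)$. Define linear maps by
$$
P_ie_T=\mathbf 1[i\in T]\,e_T,\qquad X_ie_T=\mathbf 1[i\in T]\,e_{T\setminus\{i\}},\qquad B_i=I-P_i-\Lambda^{-1}X_i .
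$$
Row $T$ of $B_i$ is $w_{T,i}$ if $i\notin T$, and zero otherwise. Thus $q_i(u)=\Psi(B_iu)$ and $\|B_i\|\le2$.

Each set $T$ contains at most $R$ clients, so $\operatorname{rms}(X_iv)=\operatorname{rms}(P_iv)\le\eta\|v\|$. Also $\|X_i\|\le1$ and $\|\Lambda^{-1}\|\le1$. Therefore
$$
\operatorname{rms}\bigl((B_i-I)v\bigr)\le2\eta\|v\|,\qquad\operatorname{rms}\bigl((B_i-I)^\top v\bigr)\le\eta\|v\|+\|\Lambda^{-1}v\|. \tag{C.4}
$$
The Hessian of $\Psi$ is diagonal, with entries in $[0,L_{|T|}]$. Consequently, $\|\nabla^2\Psi\|\le\ell$ and $\|\Lambda^{-1}\nabla^2\Psi\|\le1$. It is also $(\ell/\tau)$-Lipschitz in operator norm.

Put $\pi_i=q_i-\Psi$ and let $\|u\|\le4$. Apply (A.2) with $B=B_i$, $Y'=\nabla^2\Psi(B_iu)$ and $Y=\nabla^2\Psi(u)$. Bounding its three terms by (C.4) gives
$$
\operatorname{rms}\bigl(\nabla^2\pi_i(u)v\bigr)\le\Bigl(4\ell\eta+\frac{16\ell\eta}\tau+(\ell\eta+1)\Bigr)\|v\|\le2\|v\|,
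$$
where the last step uses (C.3). Since $\pi_i$ and $\nabla\pi_i$ vanish at zero, integration gives $\operatorname{rms}(\nabla\pi_i(u))\le8$ and $\operatorname{rms}(\pi_i(u))\le16$.

Up to a term common to all clients, $f_i$ equals $\chi(x)\pi_i(U^\top x-e)$. On the support of $\chi$, we have $\|U^\top x-e\|\le4$. The product rule and (A.1) now show that the problem has $C_1$-SOD and $C_1$-BGV for an absolute constant $C_1\ge1$.

**An unseen direction.** Put $b_0=1$ and $b_k=L_0\cdots L_{k-1}$. For $|S|\le N$, define
$$
z=z_S=\sum_{T\subseteq S,\ |T|\le R}b_{|T|}\,e_T .
$$
Let $i\in S$, $i\notin T$ and $k=|T|<R$. If $T\subseteq S$, then $\langle z,w_{T,i}\rangle=b_k-b_{k+1}/L_k=0$. If $T\not\subseteq S$, both relevant coordinates of $z$ vanish. So $z_S$ meets the hypothesis of Lemma 11.

Induction gives $L_k=N^kb_k^2L_0$. Since $S$ has at most $N^k/k!$ subsets of size $k$,
$$
\sum_T\frac{z_T^2}{L_{|T|}}\le\frac3{L_0},\qquad\|z\|\le\|z\|_1\le\sum_{k=0}^R\frac{N^kb_k}{k!}\le3\ell. \tag{C.5}
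$$

**The error.** Consider the event of Lemma 11 with $\gamma=1/4$. If $\|\hat x\|>2$, then $f(\hat x)\ge\ell\ge L_0$.

Otherwise, let $u=U^\top\hat x-e$. Then $\|u\|\le3$, and $|\langle z,u\rangle|\ge3/4$ because $\langle z,e\rangle=1$. Put $y=\operatorname{avg}B_iu$. By (C.3)–(C.5),
$$
|\langle z,y-u\rangle|\le18\ell\eta\le\tfrac14,\qquad2\tau\|z\|_1\le\tfrac14 .
$$
It follows that $\sum_Tz_T(|y_T|-2\tau)_+\ge1/4$. The Cauchy–Schwarz inequality and (C.5) give
$$
\frac1{16}\le\frac3{L_0}\sum_TL_{|T|}(|y_T|-2\tau)_+^2\le\frac6{L_0}\Psi(y).
$$
Since $\chi(\hat x)=1$, Jensen's inequality yields $f(\hat x)\ge\operatorname{avg}\Psi(B_iu)\ge\Psi(y)\ge L_0/96$.

The event has probability at least $1/2$, and $f\ge f^\star=0$. Hence some fixed $U$ gives expected error at least $L_0/192$. The initial error is $f(0)=L_0\phi(1)\le L_0/2$.

**Parameters.** Choose $L_0=192C_1H$. The recursion gives $\sqrt N\,\ell=(\sqrt NL_0)^{3^R}$. For $C\ge(192C_1)^2$, the hypothesis of the theorem implies
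$$
n\ge\nu\ge CN\,(NL_0^2)^{2\cdot3^R}\ge CR\,\ell^4 .
$$
If also $C\ge\max\{504^2,C_2^2\}$, then (C.3) holds and $C_2\ell\le\sqrt\nu$. Both $f$ and $f_i$ are convex and $C_2\ell$-smooth, so $\nabla h_i$ is $C_2\ell$-Lipschitz.

Scaling with $\beta=\delta/C_1$ now produces a problem in $\mathcal F(\delta,\delta D,D,\nu)$. Its expected error is at least $H\delta D^2$, and its initial error is at most $96H\delta D^2$. ∎

### C.3 Minimax Complexity (Proof of Corollary 8)

The upper bound is Theorem 2 with exact local solves. For the lower bound, suppose that $R\ge1$ rounds suffice. The assumption on $\varepsilon$ implies $\varepsilon\le c\,\zeta D$. We treat the three terms separately.

**Third term.** Apply Theorem 6 with $H=1$ and with $\delta'=\min\{\delta,\zeta/D\}$ in place of $\delta$. Its problem class is contained in ours, and $\varepsilon<\delta'D^2$. Therefore $\nu<(CsR)^{3^{R+1}}$. This gives $\log_{4s}\nu\le3^{R+1}(1+\log_4(CR))$, so $R=\Omega(\log(2+\log_{4s}\nu))$.

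**First term.** Let $\mathcal E$ have the orthonormal basis $e_0,\dots,e_R$. Put
$$
a=(R+1)^{-1/2},\qquad e=a\sum_ke_k,\qquad\tau=\frac a{8(R+1)},\qquad\ell=1 .
$$
The links are $w_0=e_0$ and $w_k=e_k-e_{k-1}$ for $1\le k\le R$. Link $w_k$ has level $k$ and weight $1$, and belongs to all clients $i\equiv k\pmod2$. Choose an even $C^2$ function $\phi$ with $0\le\phi''\le1$ that equals $\phi_\tau$ on $[-4\tau,4\tau]$ and has $\phi''=0$ outside $[-5\tau,5\tau]$. This is a link system.

Since $|\phi'|\le5\tau$, we have $\|\nabla q_i\|\le1/(R+1)$. The problem (C.1) therefore has $O(1/(R+1))$-BGV, and every $\nabla h_i$ is $O(1)$-Lipschitz.

Apply Lemma 11 with $z_S=e_R$ and $\gamma=a/2$. On its event, either $f(\hat x)\ge1$, or $\|\hat x\|\le2$ and $u=U^\top\hat x-e$ satisfies $|\sum_k\langle w_k,u\rangle|=|u_R|\ge a/2$. Every link belongs to at least a third of the clients. In the second case, Jensen's inequality thus gives
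$$
f(\hat x)\ge\frac{R+1}3\,\phi(4\tau)\ge\frac1{96(R+1)^2}.
$$
Scale with $\beta$ equal to a small constant times $\min\{\delta,(R+1)\zeta/D\}$. We obtain
$$
R=\Omega\bigl(\min\{\sqrt{\delta D^2/\varepsilon},\ \zeta D/\varepsilon\}\bigr).
$$
Since $\delta\varepsilon\le\zeta^2$, the minimum equals its first entry.

**Second term.** By scaling, assume $\zeta=D=1$. Put $\gamma=256\varepsilon$, which is at most $1/2$ for small $c$. Draw a uniform sign $\theta$. Given $\theta$, draw independent signs $b_1,\dots,b_n$ with mean $\theta\gamma$. On the real line, let $f_i(x)=\gamma x^2-b_ix$. This problem has $1$-BGV and zero second-order dissimilarity, and
$$
f(x)-f^\star=\gamma(x-x^\star)^2,\qquad x^\star=\frac{\operatorname{avg}b_i}{2\gamma}.
$$
Since $n\ge\varepsilon^{-2}$, Chebyshev's inequality gives $\theta x^\star\in[\frac14,\frac34]$ with probability at least $7/8$. On this event, the problem is in our class.

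The algorithm observes at most $sR$ of the signs. Given $\theta$, each newly observed sign is a fresh independent draw, however the clients are selected. The Kullback–Leibler divergence between the two laws of the transcript is therefore at most $4\gamma^2sR$.

If $sR\le1/(8\gamma^2)$, Pinsker's inequality gives $\Pr[\theta\hat x\le0]\ge1/4$. With probability at least $1/8$, the problem is then in our class and the error is at least $\gamma/16$. So some problem in the class has expected error at least $\gamma/128=2\varepsilon$, a contradiction. Hence $sR=\Omega(\varepsilon^{-2})$. ∎

## D Proof for Acc-S-DANE (Proposition 1)

**Assumptions.** Let $\varphi(w)=\sqrt{1+\|w\|^2}$, and let $\Pi_i$ be the projection that sets coordinate $i$ to zero. The gradient and Hessian of $\varphi$ have norm at most $1$. Its second and third derivatives have norm $O(1/\varphi(w))$. For $w\ne0$, it follows that
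$$
\|\nabla\varphi(\Pi_iw)-\nabla\varphi(w)\|+\|\nabla^2\varphi(\Pi_iw)-\nabla^2\varphi(w)\|=O\bigl(|w_i|/\|w\|\bigr).
$$
Indeed, this is immediate when $|w_i|>\|w\|/2$. Otherwise, the segment from $w$ to $\Pi_iw$ stays at distance at least $\|w\|/2$ from the origin, and we integrate along it.

We have $\operatorname{rms}(|w_i|/\|w\|)=n^{-1/2}$ and $\operatorname{rms}((\Pi_i-I)v)=n^{-1/2}\|v\|$. So (A.1) and (A.2), with the common part $4(t-1)^2+\sqrt n(\varphi(w)-1)$, give $O(1)$-SOD and $O(1)$-BGV.

At $w=0$, the Hessian of $f_i$ in $w$ is $\sqrt n\,\Pi_i$. Testing it on a coordinate that belongs to the cohort gives $\delta_s^2\ge n(s-1)/s^2$ and $\Delta_1\ge\sqrt n(1-1/n)$. Hence $\delta_s+\Delta_s\ge\frac12\sqrt{n/s}$.

Write $f(t,w)=4(t-1)^2+\Phi(w)$, so that $\Phi(0)=0$. Put $b=1/(16s^2R^2)$, which lies in $[25n^{-1/4},1]$. We use Jensen's inequality and the bound $\sqrt{1+\rho^2}-1\ge\frac13\min\{\rho,\rho^2\}$ for $\rho\ge0$. For $\|w\|\ge b$, they give
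$$
\Phi(w)\ge\sqrt n\bigl(\varphi(w/2)-1\bigr)-\frac{\|w\|}{\sqrt n}\ge\|w\|\Bigl(\frac{\sqrt n\,b}{12}-\frac1{\sqrt n}\Bigr)\ge\frac{\sqrt n\,b^2}{24}\ge2. \tag{D.1}
$$
In particular, $f$ has a minimizer of norm at most $2$.

**Case $\lambda\ge16R^2$.** The recursion for $A_r$ gives $a_{r+1}\ge1/\lambda$ and $\sqrt{A_{r+1}}-\sqrt{A_r}\le\lambda^{-1/2}$. Thus $A_R\le R^2/\lambda\le1/16$. In the coordinate $t$, the updates read
$$
x^{r+1}=y^r+\tfrac8\lambda(1-x^{r+1}),\qquad v^{r+1}=v^r+8a_{r+1}(1-x^{r+1}).
$$
By induction, the $t$-coordinates of $x^r$ and $v^r$ lie in $[0,8A_r]\subseteq[0,\frac12]$ for $r\le R$. The error is therefore at least $1$.

**Case $\lambda<16R^2$.** For $j\ne i$, the derivative $\partial f_j/\partial w_i$ is a positive multiple of $w_i$. So coordinate $w_i$ of all iterates stays zero until client $i$ is sampled. With probability at least $1-sR/n\ge1/2$, the last cohort contains a client $i$ that was not sampled before.

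In that iteration, coordinate $w_i$ of the cohort gradient is $-1/s$. The local optimality conditions show that client $i$ returns $w_i=1/(s\lambda)$, and that every other member of the cohort returns $w_i>0$. The average therefore has $w_i\ge1/(s^2\lambda)\ge b$. By (D.1), its error is at least $2$, so the expected error is at least $1$. ∎
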